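# A Short Convergence Proof for Distributed Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed evolution strategy (DES) of He, Zheng, Chen, Zhou, Luo, and Lin combines comparison-based local search, model averaging, and server momentum. We give a short, self-contained proof of its convergence theorem on smooth nonconvex problems, with the original assumptions and constants. The proof consists of two deterministic inequalities, one for a worker and one for the server, followed by a single expectation. It also gives a stronger result: every momentum parameter in $[0,1)$ is allowed, the logarithm in the number of local steps disappears, and the noise term does not depend on the dimension. The known guarantees for sparse gradients and for mixture sampling follow from the same bound.

## 1 Introduction

This paper is about the stochastic program
$$
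\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)], \tag{1}
$$
to be solved by $M$ workers that can sample $\xi$ and evaluate $F$ but cannot differentiate it. He et al. [1] introduced DES for this setting. In each round, every worker fixes a minibatch, tries $K$ random mutations, and keeps those that do not increase the minibatch loss. A server averages the results and applies momentum. The main theorem of [1], its Theorem 2, bounds the average expected gradient norm over $T$ rounds by $\mathcal O(T^{-1/4})$, for any initial step-size.

The analysis has two obstacles. A worker reuses its minibatch, so its iterates depend on the noise in the comparisons. Moreover, averaging and momentum do not preserve the descent that a worker has achieved. The proof in [1] deals with this through eight lemmas. They include a Markov estimate with two free parameters, moment bounds for the momentum and the worker drift, and two inductions on weighted series. A last step transfers the result from a virtual sequence to the actual iterates.

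We avoid this machinery by measuring every move in a round against the gradient at the *start of the round*, and by taking expectations only at the end.

- A worker's progress is bounded on every sample path by an expression that contains none of its accept/reject decisions. The smoothness errors of its $K$ steps add up to a perfect square.
- The server's momentum costs one geometric series, again on every sample path.
- The expectation of the two inequalities gives a bound that implies all five convergence theorems of [1].

Section 2 discusses earlier work. Section 3 recalls DES and states the results, and Section 4 treats other mutation laws. Section 5 concludes. The complete proof of the main theorem is in Appendices A–C and uses no result of [1].

**Notation.** The norm $\|\cdot\|$ is either $\ell_2$ or $\ell_\infty$, and $\|\cdot\|_*$ is its dual. In both cases $\|y\|_2\le\|y\|_*$. We write $\|y\|_0$ for the number of nonzero entries of $y$, $e_j$ for the $j$-th coordinate vector, and $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural. Sums over $t$ run from $0$ to $T-1$, and sums over $k$ from $0$ to $K-1$. Results of [1] are numbered as in its arXiv version.

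## 2 Related Work

To our knowledge, [1] contains the only earlier proof of the convergence theorem for DES. The closest other analyses concern sequential random search. Bergou et al. [2] analyzed the stochastic three points method through a lower bound on $\mathbb E|y^Tu|$ for the random direction $u$, and we use a condition of the same kind. Boucherouite et al. [3] introduced minibatches into that method. Chayti et al. [4] observed that only the error in a *difference* of function values matters, and obtained a dimension-free noise term. These stochastic analyses make one update per minibatch and do not cover local steps followed by averaging and server momentum. He [5] recently treated the deterministic $(1+1)$ evolution strategy with success-based step-sizes.

Two of our ingredients are borrowed. The first is that a wrong sign costs no more than the estimation error that caused it. This idea drives the analysis of signSGD [6], and [1] also uses it, followed by Markov's inequality. Our inequality (10) is its pointwise form; see [7] for the analogue for sign descent. The second is the virtual sequence for heavy-ball momentum [8], [9], which appears in [1] as well. Our contribution is the pathwise argument that combines the two and makes the intermediate estimates of [1] unnecessary.

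## 3 The DES Method

We work under the assumptions of [1].

**Assumption 1.** For all $\xi,x,y$, we have $\|\nabla F(x;\xi)-\nabla F(y;\xi)\|_*\le L\|x-y\|$.

**Assumption 2.** For all $x$, we have $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|_*^2\le\sigma^2$.

**Assumption 3.** All samples drawn by the workers are independent copies of $\xi$.

As usual, $\nabla f=\mathbb E[\nabla F]$, so $f$ and every minibatch average inherit Assumption 1. Throughout, $f$ is bounded below by $f_*$, and $\Delta_f=f(x_0)-f_*$.

### 3.1 Implementation of DES

The mutation vectors $u_{i,k}^t$ below are independent copies of a random vector $u$, and are independent of the data.

**Algorithm 1 (DES [1]).** Choose $x_0$, a momentum parameter $\beta$, a minibatch size $b$, and deterministic step-sizes $\alpha_k^t>0$. Set $m_0=0$. For $t=0,\dots,T-1$:

1. Each worker $i=1,\dots,M$ sets $v_{i,0}^t=x_t$, draws a fresh minibatch $\mathcal D_i$ of size $b$, and forms $f_i=\frac1b\sum_{\xi\in\mathcal D_i}F(\cdot\,;\xi)$.
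2. For $k=0,\dots,K-1$, it sets
$$
v_{i,k+1}^t=v_{i,k}^t+\alpha_k^tu_{i,k}^t\;\mathbb I\{f_i(v_{i,k}^t+\alpha_k^tu_{i,k}^t)\le f_i(v_{i,k}^t)\}.
$$
3. The server sets
$$
d_{t+1}=\frac1M\sum_{i=1}^Mv_{i,K}^t-x_t,\qquad m_{t+1}=\beta m_t+(1-\beta)d_{t+1},\qquad x_{t+1}=x_t+m_{t+1}.
$$

The standard version has $u\sim\mathcal N(0,I)$ and, for some $\alpha>0$,
$$
\alpha_k^t=\alpha\,(t+1)^{-1/4}(k+1)^{-1/2}. \tag{2}
$$

### 3.2 Convergence properties

Everything follows from one estimate. Let $\eta_t=\sum_k\alpha_k^t$ be the total step-size of round $t$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0\le\beta<1$ and $b\ge1$. Suppose that $\mathbb E[u]=0$, $\mathbb E[uu^T]=I$, and that constants $U,V>0$ satisfy*
$$
\mathbb E\|u\|^2\le U,\qquad \|\nabla f(x)\|_2\le V\,\mathbb E|\nabla f(x)^Tu|\quad\text{for all }x. \tag{3}
$$
*Then Algorithm 1 satisfies*
$$
\frac1{2V}\sum_t\eta_t\,\mathbb E\|\nabla f(x_t)\|_2\le\Delta_f+\frac{LU}{1-\beta}\sum_t\eta_t^2+\frac{\sigma}{\sqrt b}\sum_t\eta_t. \tag{4}
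$$
*In particular, with the step-sizes (2),*
$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_2\le2V\left(\frac{\Delta_f}{\alpha\sqrt K\,T^{3/4}}+\frac{4\alpha LU\sqrt K}{(1-\beta)T^{1/4}}+\frac{4\sigma}{3\sqrt b}\right). \tag{5}
$$

For Gaussian mutations and the $\ell_2$ norm, $2V=\sqrt{2\pi}$ and $U=n$. This gives the main theorem of [1], which we state with its original constants.

**Theorem 2 ([1, Theorem 2]).** *Let Assumptions 1–3 hold for the $\ell_2$ norm, and let $0\le\beta<(2\sqrt2)^{-1/2}$ and $b\ge\sqrt T$. Then standard DES satisfies*
$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_2\le\frac{\sqrt{2\pi}\,\Delta_f}{\alpha\sqrt K\,T^{3/4}}+\frac{\sqrt n}{T^{1/4}}\left(2\alpha L\Big(\sqrt{2\pi n}\,\Psi+\frac{80\beta\sqrt K}{3}\Big)+\frac{8\sqrt{2\pi}\,\sigma}{3}\right), \tag{6}
$$
*where*
$$
\Psi=\left(\Big(\frac{2}{1-2\sqrt2\beta^2}+\frac12\Big)\sqrt K+\frac1{2\sqrt K}\right)(1+\log K)+\sqrt K .
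$$

**Remark (Momentum and noise).** The bound (6) diverges as $\beta$ approaches $(2\sqrt2)^{-1/2}\approx0.59$, whereas (5) is finite for all $\beta<1$. The bound (5) also removes the factor $1+\log K$, and the factor $\sqrt n$ in front of $\sigma$.

**Remark (Deterministic ES).** Take $F=f$, $M=K=1$, $\beta=\sigma=0$, Gaussian mutations, and $\eta_t=\alpha/\sqrt{t+1}$. Since $\eta_t\ge\alpha/\sqrt T$ and $\sum_t\eta_t^2\le\alpha^2(1+\log T)$, inequality (4) in the $\ell_2$ norm bounds the average expected gradient norm by
$$
\sqrt{2\pi/T}\,\big(\Delta_f/\alpha+\alpha Ln(1+\log T)\big).
$$
This is [1, Theorem 1].

The sparse case needs only a different value of $U$.

**Theorem 3 ([1, Theorem 3]).** *Let Assumptions 1–3 hold for $\|\cdot\|=\|\cdot\|_\infty$, and take $\beta$, $b$, and $\Psi$ as in Theorem 2. Suppose $\|\nabla f(x)\|_0\le s$ for all $x$, and put $\Lambda=\log(\sqrt2n)$. Then standard DES satisfies*
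$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_1\le\frac{\sqrt{2\pi s}\,\Delta_f}{\alpha\sqrt K\,T^{3/4}}+\frac{8\sqrt\Lambda}{T^{1/4}}\left(\alpha L\Big(\sqrt{2\pi s\Lambda}\,\Psi+\frac{10\beta\sqrt K}{3}\Big)+\frac{2\sqrt{2\pi s}\,\sigma}{3}\right). \tag{7}
$$

**Remark (Minibatching).** The proof of this theorem in [1] uses, in its Lemma 4, the estimate $\mathbb E\|\nabla f_i(x)-\nabla f(x)\|_*^2\le\sigma^2/b$. That estimate can fail for the $\ell_1$ norm. For example, let $F(x;\xi)=\xi^Tx$ with $\xi$ uniform on $\{\pm e_1,\dots,\pm e_n\}$ and $n\ge2$. Then $\sigma=1$, but for $b=2$ the left-hand side is $1-1/(2n)>1/2$. Our proof uses variance reduction only in $\ell_2$, so it also closes this gap.

## 4 Alternative Sampling Schemes

To reduce the cost of sampling, [1] also considers mutations of the form
$$
u=\sqrt{n/l}\,\sum_{j=1}^l\zeta_je_{c_j}. \tag{8}
$$
The indices $c_j$ are uniform on $\{1,\dots,n\}$, the scalars $\zeta_j$ are either all standard Gaussian or all Rademacher, and all of these variables are independent. Put $\kappa=\mathbb E\zeta_1^4$, which equals $3$ or $1$, respectively.

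**Theorem 4.** *Let Assumptions 1–3 hold for the $\ell_2$ norm. Suppose that $\|\nabla f(x)\|_2^4\ge\tilde s\,\|\nabla f(x)\|_4^4$ for all $x$ and some $\tilde s\in[1,n]$. Then DES with mutations (8) and step-sizes (2) satisfies (5) for every $\beta\in[0,1)$ and $b\ge1$, with*
$$
U=n,\qquad V=\sqrt{3+\kappa n/(\tilde sl)}.
$$

**Remark (Comparison with [1]).** For $\beta=0$ and $b\ge\sqrt T$, this bound is at most
$$
V\left(\frac{2\Delta_f}{\alpha\sqrt K\,T^{3/4}}+\frac{8\alpha Ln\sqrt K+8\sigma/3}{T^{1/4}}\right).
$$
Theorems 4 and 5 of [1] have the same form, with the last numerator replaced by $4\alpha Ln\hat\Psi+16\sqrt n\,\sigma/3$ for a constant $\hat\Psi\ge\frac52\sqrt K$. Both theorems therefore follow.

## 5 Conclusion

The convergence theory of DES reduces to a scalar comparison inequality and a smoothness inequality that is applied once to the worker and once to the server. The local step-sizes enter only through their sum, and the mutation law only through the constants in (3). As in [1], the bound does not improve with the number of workers, and we do not address whether such an improvement is possible.

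## Appendix A: Two Pathwise Lemmas

No probability is used in this appendix. For $h=f$ or $h=f_i$, and any $x,y,p$, Assumption 1 gives
$$
|h(y+p)-h(y)-\nabla h(x)^Tp|=\left|\int_0^1\big(\nabla h(y+\tau p)-\nabla h(x)\big)^Tp\,d\tau\right|\le L\|p\|\Big(\|y-x\|+\frac{\|p\|}2\Big). \tag{9}
$$

**Lemma 1 (Worker).** *Fix $t$ and $i$. Write*
$$
v_k=v_{i,k}^t,\quad p_k=\alpha_k^tu_{i,k}^t,\quad R=\sum_k\|p_k\|,\quad g=\nabla f(x_t),\quad\varepsilon=\nabla f_i(x_t)-g.
$$
*Then $\|v_K-x_t\|\le R$ and*
$$
g^T(v_K-x_t)\le\sum_k\Big(\min\{g^Tp_k,0\}+|\varepsilon^Tp_k|\Big)+\frac L2R^2 .
$$

*Proof.* Each step is $p_k$ or $0$, so $\|v_k-x_t\|\le\sum_{j<k}\|p_j\|$ for $0\le k\le K$. This gives the first claim.

For real numbers $a$ and $\delta$,
$$
a\,\mathbb I\{\delta\le0\}\le\min\{a,0\}+|\delta-a|. \tag{10}
$$
Indeed, this reads $\max\{a,0\}\le|a-\delta|$ when $\delta\le0$, and $\max\{-a,0\}\le|\delta-a|$ when $\delta>0$.

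Take $a=g^Tp_k$ and $\delta=f_i(v_k+p_k)-f_i(v_k)$. The left-hand side of (10) is then $g^T(v_{k+1}-v_k)$. By (9) with $h=f_i$, $x=x_t$, $y=v_k$, and $p=p_k$,
$$
|\delta-a|\le|\varepsilon^Tp_k|+L\|p_k\|\Big(\sum_{j<k}\|p_j\|+\frac{\|p_k\|}2\Big).
$$
Now sum over $k$. The terms containing $L$ add up to exactly $\frac L2R^2$. ∎

**Lemma 2 (Server).** *For $0\le\beta<1$,*
$$
-\sum_t\nabla f(x_t)^Td_{t+1}\le\Delta_f+L\Big(\frac12+\frac{\beta}{1-\beta}\Big)\sum_t\|d_{t+1}\|^2 .
$$

*Proof.* Put $z_t=x_t+\frac\beta{1-\beta}m_t$ and $r_t=\|d_{t+1}\|$. The server's update gives
$$
z_0=x_0,\qquad z_{t+1}=z_t+d_{t+1},\qquad z_t-x_t=\sum_{j<t}\beta^{t-j}d_{j+1}.
$$
By (9) with $h=f$, $x=x_t$, $y=z_t$, and $p=d_{t+1}$,
$$
f(z_{t+1})-f(z_t)\le\nabla f(x_t)^Td_{t+1}+\frac L2r_t^2+L\sum_{j<t}\beta^{t-j}r_jr_t .
$$
Sum over $t$, and use $f(z_T)\ge f_*$ together with
$$
\sum_t\sum_{j<t}\beta^{t-j}r_jr_t\le\sum_t\sum_{j<t}\beta^{t-j}\,\frac{r_j^2+r_t^2}2\le\frac\beta{1-\beta}\sum_tr_t^2 .\qquad∎
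$$

## Appendix B: Proof of Theorem 1

We take expectations in Lemma 1. They are finite, because each iterate is bounded in norm by $\|x_0\|$ plus a fixed linear combination of the norms of the mutations.

The pair $(g,\varepsilon)$ is independent of the mutations of round $t$. Given $x_t$, the vector $\varepsilon$ is an average of $b$ independent centered vectors. Hence $\mathbb E\|\varepsilon\|_2^2\le\sigma^2/b$, by Assumption 2 and $\|\cdot\|_2\le\|\cdot\|_*$. Using, in turn, $\mathbb E[u]=0$, $\mathbb E[uu^T]=I$, and the Cauchy–Schwarz inequality, together with (3), we get
$$
\begin{aligned}
\mathbb E\min\{g^Tp_k,0\}&=-\tfrac12\,\mathbb E|g^Tp_k|\le-\frac{\alpha_k^t}{2V}\,\mathbb E\|g\|_2,\\
\mathbb E|\varepsilon^Tp_k|&\le\alpha_k^t\big(\mathbb E\|\varepsilon\|_2^2\big)^{1/2}\le\frac{\alpha_k^t\,\sigma}{\sqrt b},\\
\mathbb E R^2&\le\eta_t\sum_k\alpha_k^t\,\mathbb E\|u_{i,k}^t\|^2\le U\eta_t^2 .
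\end{aligned}
$$
Since $d_{t+1}$ is the average of $v_{i,K}^t-x_t$ over the workers, Lemma 1 and the convexity of $\|\cdot\|^2$ give
$$
\mathbb E\big[\nabla f(x_t)^Td_{t+1}\big]\le-\frac{\eta_t}{2V}\,\mathbb E\|\nabla f(x_t)\|_2+\frac{\sigma\eta_t}{\sqrt b}+\frac{LU}2\eta_t^2,\qquad\mathbb E\|d_{t+1}\|^2\le U\eta_t^2 .
$$
Insert these into Lemma 2. As $\frac12+\frac12+\frac\beta{1-\beta}=\frac1{1-\beta}$, the result is (4).

For the step-sizes (2), we have $\eta_t=\alpha S(t+1)^{-1/4}$, where $S=\sum_k(k+1)^{-1/2}\in[\sqrt K,2\sqrt K]$. Comparing the sums with integrals,
$$
\eta_t\ge\alpha ST^{-1/4},\qquad\sum_t\eta_t^2\le2\alpha^2S^2\sqrt T,\qquad\sum_t\eta_t\le\tfrac43\alpha ST^{3/4}.
$$
Dividing (4) by $\alpha ST^{3/4}/(2V)$ gives (5). ∎

## Appendix C: Proof of Theorems 2 and 3

It remains to compare constants. For $u\sim\mathcal N(0,I)$ we have $\mathbb E|y^Tu|=\sqrt{2/\pi}\,\|y\|_2$, so we may take $2V=\sqrt{2\pi}$. For $0\le\beta<(2\sqrt2)^{-1/2}$,
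$$
\frac2{1-\beta}\le\frac2{1-2\sqrt2\beta^2}+\frac32\le\frac\Psi{\sqrt K}.
$$
The second inequality is immediate from the definition of $\Psi$. The first holds for $\beta\le3/7$ because its left-hand side is then at most $7/2$. It holds for $\beta>3/7$ because then $2\sqrt2\beta^2\ge\beta$. With $b\ge\sqrt T$, inequality (5) therefore yields
$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_2\le\sqrt{2\pi}\left(\frac{\Delta_f}{\alpha\sqrt K\,T^{3/4}}+\frac{2\alpha LU\Psi+4\sigma/3}{T^{1/4}}\right). \tag{11}
$$

*Proof of Theorem 2.* Take $U=\mathbb E\|u\|_2^2=n$. Each term of (11) is at most the corresponding term of (6). ∎

*Proof of Theorem 3.* We use the standard exponential-moment estimate, as [1] does. By Jensen's inequality,
$$
\mathbb E\|u\|_\infty^2\le4\log\sum_{j=1}^n\mathbb E\,e^{u_j^2/4}=4\Lambda,
$$
so we may take $U=4\Lambda$. Multiply (11) by $\sqrt s$ and use $\|\nabla f\|_1\le\sqrt s\,\|\nabla f\|_2$. Since $4\sqrt\Lambda\ge1$, each resulting term is at most the corresponding term of (7). ∎

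## Appendix D: Proof of Theorem 4

For $u$ as in (8), $Y=y^Tu$ is a sum of $l$ independent symmetric variables. Each has second moment $\|y\|_2^2/l$ and fourth moment $\kappa n\|y\|_4^4/l^2$. Thus $\mathbb E[u]=0$ and $\mathbb EY^2=\|y\|_2^2$ for every $y$, which gives $\mathbb E[uu^T]=I$ and $U=n$. For $y=\nabla f(x)$, expanding the fourth power gives
$$
\mathbb EY^4=\frac{\kappa n}l\|y\|_4^4+\frac{3(l-1)}l\|y\|_2^4\le V^2\|y\|_2^4 .
$$
As in [1], we finish with Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$, which yields $\|y\|_2\le V\,\mathbb E|Y|$. So (3) holds, and Theorem 1 applies. ∎
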